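# The Price of Exact Feasibility in Distributed Resource Allocation with Noisy Communication and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agents on a fixed strongly connected digraph minimize a sum of smooth convex costs, with a unique optimum, under a resource constraint. Gradients and messages carry independent zero-mean noise of finite variance. For any $\delta>0$, we give an algorithm that converges to the optimum almost surely and, with probability at least $1-\delta$, satisfies the constraint exactly at every iteration. If the costs have positive, Lipschitz second derivatives near the optimum, its limiting covariance is that of centralized averaged stochastic gradient descent. For Gaussian noise and messages of bounded amplitude, this efficiency is compatible with every subexponential decay of the probability of infeasibility, and with no exponential decay. In that setting, on undirected networks, we determine the trade-off between the exponent and the variance across a minimum cut up to a factor of four in the exponent.

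**Keywords:** resource allocation, sensor networks, stochastic approximation, noisy channels, multi-agent systems.

## 1. INTRODUCTION

A resource allocation algorithm is called feasible if each of its iterates uses exactly the available amount of resource. Such an algorithm can be interrupted at any time. The weighted gradient method of (Xiao and Boyd, 2006) is feasible and needs only communication between neighbors, but it assumes that all messages arrive intact.

Cheng and Langbort (2011) studied this method with noisy gradients and noisy links. Their Theorem 4 gives almost sure convergence to the optimum when the links are noise-free. With link noise, it gives only convergence of the cost to some random variable, and the constraint holds only in expectation. Later algorithms recover the optimum under link noise, but satisfy the constraint only in the limit (Yi et al., 2018).

We show that optimality and exact feasibility can be obtained together. Under weaker assumptions on the costs and weights than those of (Cheng and Langbort, 2011), our algorithm converges almost surely, and all its iterates are feasible with any prescribed probability below one. Under a local regularity condition, its error is asymptotically normal at rate $k^{-1/2}$, with a covariance that depends on neither the network nor the link noise. To achieve this, the agents store and encode past gradients, and may evaluate gradients away from their current allocations.

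We also prove limits that hold for every algorithm when the noise is Gaussian and messages have bounded amplitude. Feasibility with probability one is impossible. Moreover, an infeasibility probability of $e^{-Ek}$ with $E>0$ forces the agents to ignore a fixed fraction of their most recent data.

Section 2 collects the tools we need, and Section 3 describes the algorithm. Section 4 contains the main convergence theorem (Theorem 9) and its converse (Theorem 10). Section 5 gives an example and discusses limitations, and Section 6 concludes.

### 1.1 Problem Formulation

The network is a strongly connected digraph $(V,\mathcal E)$ with $V=\{1,\dots,n\}$ and $n\ge2$. Agent $l$ can transmit to agent $i$ if $(l,i)\in\mathcal E$. The problem is

$$\min_{x\in\mathbb R^n}\ F(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \mathbf 1^\top x=c,\tag{1}$$

and the agents start from a deterministic feasible point $x^0$.

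At iteration $k=1,2,\dots$, agent $i$ chooses an allocation $x_i(k)$, an evaluation point $y$, and one symbol in $[-A,A]$ for each outgoing link. Here $A>0$ is fixed and arbitrary. The agent then observes $f_i'(y)+v_i(k)$ and, from each in-neighbor $l$, the transmitted symbol plus $w_{li}(k)$.

An *algorithm* makes these choices as measurable functions of the agent's earlier observations and of a common random seed independent of the noise. Our algorithm uses no seed. We write $\mathcal F_t$ for the $\sigma$-algebra generated by the seed and all observations through iteration $t$.

**Assumption 1.** The sequences $(v_i(k))_k$ and $(w_{li}(k))_k$ are mutually independent. Each is i.i.d. with zero mean and finite variance. The link variances are at most a known $\sigma^2>0$.

**Assumption 2.** Each $f_i$ is convex with an $L$-Lipschitz derivative, for a known $L$. Problem (1) has a unique solution $x^*$, with value $F^*$.

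The strictly convex, coercive costs with bounded second derivative of (Cheng and Langbort, 2011) satisfy Assumption 2. The next assumption is needed only for rates.

**Assumption 3.** Each $f_i$ has a Lipschitz second derivative near $x_i^*$, and $f_i''(x_i^*)>0$.

Under Assumption 3, let $H=\operatorname{diag}(f_i''(x_i^*))$ and $D=\operatorname{diag}(\operatorname{Var}v_i(1))$, and define

$$G=H^{-1}-\frac{H^{-1}\mathbf 1\mathbf 1^\top H^{-1}}{\mathbf 1^\top H^{-1}\mathbf 1},\qquad \Sigma=GDG.$$

The matrix $G$ is symmetric, and its kernel is spanned by $\mathbf 1$. The matrix $\Sigma$ is the limiting covariance of centralized averaged stochastic gradient descent for (1) (Polyak and Juditsky, 1992; Duchi and Ruan, 2021).

### 1.2 Previous Work

The closest convergence result is (Yi et al., 2018). Their primal-dual method converges almost surely under gradient and link noise, but its iterates are not feasible. It also covers local constraints, random graphs and noisy resource data, which we do not treat. For consensus optimization over noisy links, (Lei et al., 2018) proves asymptotic normality, with a covariance that involves the link noise.

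The feasible methods of (Wu et al., 2023) and (Wu et al., 2025) use exact messages, although the latter can recover after a disturbance. The sign-based method of (Doostmohammadian and Aghasi, 2023) allows link noise, but stops at a positive optimality gap. We know of no earlier result that combines exact convergence with exact feasibility under unbounded link noise, or that bounds the statistical cost of feasibility.

Several of our tools are borrowed.

- Encoding a whole history, so that old errors are eventually corrected, is the principle of interactive and anytime coding (Rajagopalan and Schulman, 1994; Sahai and Mitter, 2006). It was applied to consensus in (Sukhavasi and Hassibi, 2012).
- Relaying confidence levels along several paths to reach a max-flow error exponent follows (Ling and Scarlett, 2023).
- Iterate averaging comes from (Polyak and Juditsky, 1992), and the score in Lemma 4 is in the spirit of (Catoni, 2012).
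- Our converse adapts the argument for the coordinated attack problem (Gray, 1978; Varghese and Lynch, 1996) and combines it with the standard local minimax method (van der Vaart, 1998).

## 2. PRELIMINARIES

The method of (Xiao and Boyd, 2006) is the iteration $x\mapsto x-W\nabla F(x)$, where $W_{il}=0$ unless $l=i$ or $(l,i)\in\mathcal E$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. We require that, for some $\mu>0$,

$$W\mathbf 1=0,\qquad \mathbf 1^\top W=0,\qquad g^\top Wg\ge\mu\|\Pi g\|^2\quad\text{for all }g,\tag{2}$$

$$2L\|W\|^2\le\mu,\qquad L\|W\|_\infty\le1.\tag{3}$$

Here $\|\cdot\|$ is the Euclidean or spectral norm, and $\|W\|_\infty$ is the largest absolute row sum.

The symmetric matrices of (Cheng and Langbort, 2011) satisfy (2). On any strongly connected digraph, so does the sum of the Laplacians of directed cycles that cover all links. Multiplying $W$ by a small positive constant then gives (3).

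For all $z,\varepsilon\in\mathbb R^n$, with $g=\nabla F(z)$, we have

$$F(z-W(g+\varepsilon))\le F(z)-\tfrac\mu4\|\Pi g\|^2+C_1\|\varepsilon\|^2,\tag{4}$$

where $C_1=(L+1/\mu)\|W\|^2$. Indeed, smoothness bounds the left side by

$$F(z)-g^\top Wg-g^\top W\varepsilon+L\|Wg\|^2+L\|W\varepsilon\|^2.$$

Since $W=\Pi W\Pi$, we have $L\|Wg\|^2\le\frac\mu2\|\Pi g\|^2$ and $|g^\top W\varepsilon|\le\frac\mu4\|\Pi g\|^2+\|W\|^2\|\varepsilon\|^2/\mu$, which gives (4).

We next describe how a finite message crosses one link.

**Lemma 4.** Under Assumption 1, there is an odd function $\psi$ such that, for every link noise $w$,

$$\mathbb E\,e^{-\psi(A\pm w)}\le e^{-\theta},\tag{5}$$

with $\theta=\frac12\log(1+A^2/\sigma^2)$. If the link noises are $N(0,\sigma^2)$, one can take $\theta=A^2/(2\sigma^2)$.

*Proof.* In the Gaussian case, take $\psi(y)=Ay/\sigma^2$. In general, set

$$a_0=\frac{A^2+\sigma^2}{A},\qquad b_0^2=(a_0-A)^2+\sigma^2,\qquad \phi(y)=\frac{(y-a_0)^2+b_0^2}{2a_0b_0},$$

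with $b_0>0$. Then

$$\phi(y)\phi(-y)=1+\frac{(y^2+b_0^2-a_0^2)^2}{4a_0^2b_0^2}\ge1.$$

Hence $\psi(y)=\frac12\log(\phi(-y)/\phi(y))$ satisfies $e^{-\psi}\le\phi$. Finally, $\mathbb E\,\phi(A\pm w)\le b_0/a_0=\sigma/\sqrt{A^2+\sigma^2}$. $\square$

Fix $\psi$ and $\theta$ satisfying (5), using the Gaussian values when the link noises are $N(0,\sigma^2)$. To send one of at least two messages in $\ell$ iterations, assign a word $u\in\{\pm1\}^\ell$ to each message and transmit $Au$. On receiving $r_1,\dots,r_\ell$, the receiver gives each message the score $\frac12\sum_k u_k\psi(r_k)$, where $u$ is its word. It decodes a message of highest score. Ties, here and below, are broken by a fixed rule.

The *margin* is the highest score minus the second highest. Let $M$ be the score of the true message minus the highest score among the other messages. The margin equals $M$ if decoding is correct, and is at most $-M$ otherwise.

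**Lemma 5.** For at most $e^B$ messages, the words can be chosen so that, whichever message is sent,

$$\mathbb E\,e^{-M}\le\exp\big(B-\theta\ell/2+\theta\sqrt{B\ell/2}\big).$$

*Proof.* We use the Gilbert–Varshamov argument. By Hoeffding's inequality, a Hamming ball of radius $R=\ell/2-\sqrt{B\ell/2}$ contains at most a fraction $e^{-B}$ of all words. We can therefore choose the words greedily with pairwise distances above $R$. If $R<0$, any assignment will do.

Suppose $u$ is sent. Its score exceeds that of another message, with word $u'$, by

$$\sum_{k:\,u_k\ne u'_k}\psi(A+u_kw_k).$$

By (5), the exponential of minus this sum has mean at most $e^{-\theta R}$. Summing over the other messages gives the claim. $\square$

## 3. ALGORITHM

In the recursion of (Cheng and Langbort, 2011), each transmission error stays in $\mathbf 1^\top x$ forever. Our agents instead retransmit their gradient histories and recompute their states from them. A gradient enters the allocation only after it has been transmitted long enough.

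The user chooses a nonincreasing *risk profile* $\delta:\mathbb N\to(0,1)$, which may be constant. The user also chooses an integer $\lambda\ge1$ and, for every $(l,i)\in\mathcal E$, a set of $\lambda$ edge-disjoint simple paths from $l$ to $i$, called *routes*. By Menger's theorem, $\lambda$ can be as large as the edge connectivity. Let $d-1$ be the largest route length. The choice $\lambda=1$, $d=2$ uses only direct links and needs no relaying.

**Reports.** Epoch $j$ consists of $j^3$ iterations and ends at iteration $t_j=j^2(j+1)^2/4$. Throughout epoch $j$, agent $i$ evaluates its gradient at one point $y_i(j)$, specified below. Its *report* $q_i(j)$ is the average of these observations, rounded to the nearest multiple of $2^{-j}$ in $[-2^j,2^j]$.

The reports define the reference sequences

$$z(1)=\dots=z(d)=x^0,\qquad z(j+d)=z(j)-Wq(j),\qquad \bar z(m)=\frac1{t_m}\sum_{j=1}^m j^3z(j).\tag{6}$$

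Thus $z$ interleaves $d$ runs of the Xiao–Boyd method. By (2), every $z(j)$ and $\bar z(m)$ is feasible, whatever the reports are. Their $i$-th entries depend only on $x_i^0$ and the reports of $i$ and its in-neighbors.

**Packets.** In epoch $a$, agent $l$ launches a packet on each of its routes. The packet contains $q_l(1),\dots,q_l(a-1)$ and an integer *confidence* between $0$ and $\lceil\theta a^3\rceil$, initially at the maximum. It advances one link per epoch, so it is available at its destination by the start of epoch $a+d-1$.

All packets crossing a link in epoch $a$ form one message, with a fixed format. There are at most $e^{B_a}$ possible messages, where $B_a=C_0a^2$ for a constant $C_0$. The message is sent with the code of Lemma 5 and $\ell=a^3$. The receiver decodes it and replaces each decoded confidence by the smaller of that confidence and the integer part of the margin.

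**Readings.** At the start of epoch $j$, let $1\le m\le j-d$. Agent $i$ considers the packets addressed to it by an in-neighbor $l$ and launched in epochs $m+1,\dots,j-d+1$. Each packet proposes a value of $(q_l(1),\dots,q_l(m))$. The *reading of length $m$* is the proposed value with the largest total confidence.

To bound the probability of a wrong reading, define

$$\gamma_a=\exp\big(B_a-\theta a^3/2+\theta\sqrt{B_aa^3/2}\big),\qquad \beta_a=e\Big(e^{-\theta a^3}+\sum_{s=0}^{d-2}\gamma_{a+s}\Big),$$

$$\pi(m,j)=|\mathcal E|\prod_{a=m+1}^{j-d+1}\beta_a^{\lambda}.$$

Let $m_j$ be the largest $m\in\{1,\dots,j-d\}$ such that

$$\pi(m,j)\le2^{-j}\delta(t_j),\tag{7}$$

and let $m_j=0$ if there is none. This schedule is deterministic.

**Evaluation points and allocations.** In epoch $j$, agent $i$ uses its own reports and its readings as follows.

1. The point $y_i(j)$ is $z_i(j)$ computed from the readings of length $j-d$. For $j\le d$, it is $x_i^0$.
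2. At every iteration $k$ of the epoch, $x_i(k)$ is $\bar z_i(m_j)$ computed from the readings of length $m_j$. If $m_j=0$, it is $x_i^0$.

## 4. PROPERTIES

### 4.1 Noise Effects

We first show that the readings are reliable.

**Lemma 6.** Under Assumption 1, the probability that some reading of length $m$ in epoch $j$ is wrong is at most $\pi(m,j)$. Moreover, $\sum_j\pi(j-d,j)<\infty$, and, uniformly in $1\le m\le j-d$,

$$\log\pi(m,j)=-\frac{\lambda\theta}2(t_j-t_m)+O(j^{7/2}).\tag{8}$$

*Proof.* Fix $(l,i)\in\mathcal E$. For each packet used in the reading, let $\chi$ be its final confidence if it proposes the true value, and minus that confidence otherwise. A wrong reading implies $\sum\chi\le0$.

Consider a packet launched in epoch $a$. Let $M_1,M_2,\dots$ be the values of $M$ for the successive messages that carry it. If all these messages are decoded correctly, then

$$\chi\ge\min(\theta a^3,M_1,M_2,\dots)-1.$$

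Otherwise, let $s$ be the last hop with a decoding error. Later hops cannot raise the confidence, so its final value is at most the margin at hop $s$. That margin is at most $-M_s$, and thus $\chi\ge M_s$. In both cases,

$$e^{-\chi}\le e\Big(e^{-\theta a^3}+\sum_se^{-M_s}\Big).\tag{9}$$

Multiply (9) over the packets and expand the product. The routes are simple and edge-disjoint, so no two of these packets use the same link in the same epoch. Given the history at the start of an epoch, the variables $M$ of different links in that epoch are independent, and Lemma 5 applies to each. Conditioning epoch by epoch gives

$$\mathbb P\Big(\sum\chi\le0\Big)\le\mathbb E\prod e^{-\chi}\le\prod_{a=m+1}^{j-d+1}\beta_a^\lambda.$$

A union bound over $\mathcal E$ proves the first claim. The other two follow from $\log\beta_a=-\theta a^3/2+O(a^{5/2})$. $\square$

By (8), the algorithm obtains a small risk by delaying its use of the data. The next lemma shows that every algorithm must do so. For a nonempty proper subset $S\subset V$, let $\kappa(S)$ be the number of links between $S$ and $V\setminus S$, counting both directions. Let $\mathbf 1_S$ be the indicator vector of $S$.

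**Lemma 7.** Let Assumption 1 hold with $N(0,\sigma^2)$ link noises, so that $\theta=A^2/(2\sigma^2)$. Consider any algorithm and integers $0\le t<k$. Set $X=\mathbf 1_S^\top x(k)$ and $K=\kappa(S)\theta(k-t)$. If $\mathbb P(\mathbf 1^\top x(k)\ne c)\le e^{-\Lambda}$ with $\Lambda>K$, then there is an $\mathcal F_t$-measurable $\xi$ such that

$$\mathbb P(X\ne\xi)\le4\exp\big(-(\sqrt\Lambda-\sqrt K)^2\big).\tag{10}$$

For $t=0$, $\xi$ is a function of the seed that does not depend on the costs outside $S$.

*Proof.* Let $Y=c-\sum_{i\notin S}x_i(k)$, so that feasibility means $X=Y$. Split each iteration $t+1,\dots,k-1$ into two half-steps. The agents in $S$ receive their observations in the first, and the other agents in the second. All symbols are chosen before the first half-step. Number the half-steps $1,\dots,N$.

To *jam after $\nu$* means that, in all half-steps after $\nu$, every link between $S$ and $V\setminus S$ delivers only its noise. The two sides then evolve separately. Given the history through half-step $\nu$, the variables $X$ and $Y$ are independent. The conditional law of each depends only on the seed and on the observations and costs of its own side.

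Let $\xi$ be the lower conditional median of $X$ given $\mathcal F_t$, under jamming after $0$. This choice has the property stated for $t=0$. Let $\alpha_\nu$ and $\alpha'_\nu$ be the conditional probabilities of $X\ne\xi$ and $Y\ne\xi$, given the history through $\nu$, under jamming after $\nu$. Each half-step changes at most one of these two numbers.

Let $\nu^*$ be the first $\nu\ge0$ with $\max(\alpha_\nu,\alpha'_\nu)\ge1/2$, and let $\nu^*=\infty$ if there is none. If $X\ne\xi$, then $\alpha_N=1$ and so $\nu^*\le N$.

On $\{\nu^*\le N\}$, jamming after $\nu^*$ gives $X\ne Y$ with conditional probability at least $1/4$. There are two cases.

- Exactly one of $\alpha_{\nu^*},\alpha'_{\nu^*}$ is at least $1/2$. By independence, exactly one of $X,Y$ equals $\xi$ with probability at least $1/4$.
- Both are at least $1/2$, which forces $\nu^*=0$. The median of $X$ then has mass at most $1/2$, so no atom of $X$ has larger mass. By independence, $X=Y$ has probability at most $1/2$.

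Let $\mathbb Q$ be the law of the run that proceeds normally through $\nu^*$ and is jammed afterwards. We have shown that

$$\mathbb Q(X\ne Y)\ge\tfrac14\mathbb P(\nu^*\le N)\ge\tfrac14\mathbb P(X\ne\xi).\tag{11}$$

The density $d\mathbb Q/d\mathbb P$ is a product of at most $\kappa(S)(k-t)$ factors

$$\exp\big(-uw/\sigma^2-u^2/(2\sigma^2)\big),$$

one for each jammed symbol $u$, where $w$ is the received value minus $u$. Both $u$ and the decision to jam are determined before $w$ is drawn. Since $|u|\le A$, successive conditioning gives $\mathbb E(d\mathbb Q/d\mathbb P)^p\le e^{p(p-1)K}$ for $p>1$. Hölder's inequality then yields

$$\mathbb Q(X\ne Y)\le\exp\big(-(1-1/p)\Lambda+(p-1)K\big).$$

Take $p=\sqrt{\Lambda/K}$ and use (11). $\square$

### 4.2 Convergence Analysis

We first analyze the reference sequences. We write $O_P(r_m)$ for a random term whose ratio to $r_m$ is bounded in probability.

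**Lemma 8.** Under Assumptions 1 and 2 and conditions (2)–(3), $z(j)\to x^*$ almost surely. If Assumption 3 also holds, then $z(j)-x^*=O_P(j^{-3/2})$ and

$$\bar z(m)-x^*=-\frac1{t_m}\sum_{k=1}^{t_m}Gv(k)+O_P(t_m^{-5/8}).\tag{12}$$

*Proof.* Let $\bar v(j)$ be the average of the vectors $v(k)$ over epoch $j$. Since $\mathbb E\|\bar v(j)\|^2=j^{-3}\operatorname{tr}D$, the series $\sum_j\|\bar v(j)\|^2$ converges almost surely. By Lemma 6 and the Borel–Cantelli lemma, almost surely $y(j)=z(j)$ for all large $j$.

Every report of index $r$, whether read correctly or not, lies in $[-2^r,2^r]$. Since $d\ge2$, it follows that $|y_i(j)-x_i^0|\le\|W\|_\infty2^{j-1}$. Condition (3) then gives

$$|f_i'(y_i(j))|\le|f_i'(x_i^0)|+2^{j-1}.$$

So the averaged observations eventually lie in the range of the quantizer. Almost surely, for all large $j$,

$$q(j)=\nabla F(z(j))+\varepsilon(j),\qquad\|\varepsilon(j)-\bar v(j)\|\le\sqrt n\,2^{-j}.\tag{13}$$

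Put $\Delta(j)=F(z(j))-F^*$, which is nonnegative by feasibility. By (4), for all large $j$,

$$\Delta(j+d)\le\Delta(j)-\tfrac\mu4\|\Pi\nabla F(z(j))\|^2+C_1\|\varepsilon(j)\|^2.\tag{14}$$

Summing (14) along each residue class modulo $d$ shows that $\Delta(j)$ is bounded and $\Pi\nabla F(z(j))\to0$. The restriction of $F$ to the feasible hyperplane is convex with a unique minimizer, so its sublevel sets are compact. Every cluster point of $z(j)$ is feasible and satisfies $\Pi\nabla F=0$, and therefore equals $x^*$. This proves the first claim.

Now let Assumption 3 hold, and put $\zeta(j)=z(j)-x^*$. Near $x^*$, the function $F$ is strongly convex with some modulus $h_0>0$. For all large $j$,

$$\tfrac{h_0}2\|\zeta(j)\|^2\le\Delta(j)\le\tfrac1{2h_0}\|\Pi\nabla F(z(j))\|^2.$$

Thus (14) is eventually a contraction perturbed by $C_1\|\varepsilon(j)\|^2$. Iterating it gives a deterministic $\rho\in(1/2,1)$ and an almost surely finite random variable $K_1$ such that, for all $j$,

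$$\|\zeta(j)\|^2\le K_1U_j,\qquad U_j=\rho^j+\sum_{r<j}\rho^{j-r}\|\bar v(r)\|^2,\qquad\mathbb EU_j=O(j^{-3}).\tag{15}$$

In particular, $\zeta(j)=O_P(j^{-3/2})$.

Write $\ell_j=j^3$ for $j\ge1$ and $\ell_j=0$ otherwise. Since $Wq(j)=\zeta(j)-\zeta(j+d)$, summation by parts and (15) give

$$W\sum_{j=1}^m\ell_jq(j)=\sum_{j=1}^m(\ell_j-\ell_{j-d})\zeta(j)-\sum_{j=m+1}^{m+d}\ell_{j-d}\zeta(j)=O_P(m^{3/2}).\tag{16}$$

By (13) and Taylor's theorem,

$$q(j)=\nabla F(x^*)+H\zeta(j)+\bar v(j)+\omega(j),$$

where $\|\omega(j)\|\le K_2(U_j+2^{-j})$ for all $j$, with $K_2$ almost surely finite. Hence $\sum_{j\le m}\ell_j\omega(j)=O_P(m)$.

Optimality gives $W\nabla F(x^*)=0$, and the definition of $G$ gives $WHG=W$. So (16) becomes

$$WH\Big(t_m(\bar z(m)-x^*)+\sum_{k=1}^{t_m}Gv(k)\Big)=O_P(m^{3/2}).$$

The vector in parentheses is orthogonal to $\mathbf 1$. The matrix $WH$ is injective on $\mathbf 1^\perp$: if $u\perp\mathbf 1$ and $WHu=0$, then $Hu$ is a multiple of $\mathbf 1$, so $u^\top Hu=0$ and $u=0$. Dividing by $t_m\sim m^4/4$ proves (12). $\square$

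We can now prove the main result.

**Theorem 9.** Let Assumptions 1 and 2 hold, and let $W$ satisfy (2)–(3). Suppose that the risk profile satisfies

$$\lim_{k\to\infty}\frac1k\log\frac1{\delta(k)}=E<\frac{\lambda\theta}2,$$

and set $\eta=1-2E/(\lambda\theta)$. The algorithm of Section 3 has the following properties.

**(a)** For every $k\ge1$,

$$\mathbb P\big(\mathbf 1^\top x(k')\ne c\ \text{ for some }k'\ge k\big)\le\delta(k).\tag{17}$$

In particular, all iterates are feasible with probability at least $1-\delta(1)$. Almost surely, all but finitely many are feasible.

**(b)** Almost surely, $x(k)\to x^*$ and $F(x(k))\to F^*$.

**(c)** If Assumption 3 also holds, then, in distribution,

$$\sqrt k\,(x(k)-x^*)\to Z\sim N(0,\Sigma/\eta),\qquad k\,(F(x(k))-F^*)\to\tfrac12Z^\top HZ.$$

For a constant or subexponential profile, $E=0$ and the limiting covariance is $\Sigma$.

*Proof.* If $m_j=0$, the allocation in epoch $j$ is $x^0$. If $m_j\ge1$ and all readings of length $m_j$ are correct, it is $\bar z(m_j)$. Both points are feasible. By Lemma 6 and (7), the remaining event has probability at most $2^{-j}\delta(t_j)$. Summing over the epochs with $t_j\ge k$ gives (17), and the Borel–Cantelli lemma completes (a).

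The logarithm of the right side of (7) is $-Et_j+o(t_j)$. The error term in (8) is $o(t_j)$, and so are the gaps $t_{m+1}-t_m$ for $m\le j$. Therefore

$$t_{m_j}/t_j\to\eta>0.$$

In particular, $m_j\to\infty$. Almost surely, $x(k)=\bar z(m_j)$ throughout all late epochs, so (b) follows from Lemma 8.

For $k$ in epoch $j$, let $T(k)=t_{m_j}$. This sequence is deterministic, and $T(k)/k\to\eta$. By (12),

$$x(k)-x^*=-\frac1{T(k)}\sum_{r=1}^{T(k)}Gv(r)+O_P(k^{-5/8}).\tag{18}$$

The central limit theorem gives the first limit in (c). At feasible points near $x^*$,

$$F(x)-F^*=\tfrac12(x-x^*)^\top H(x-x^*)+o(\|x-x^*\|^2).$$

Since $x(k)$ is eventually feasible, the second limit follows. $\square$

### 4.3 Lower Bounds

We now ask whether another algorithm can do better. The *infeasibility exponent* of an algorithm on a problem is

$$\liminf_{k\to\infty}\,-\frac1k\log\mathbb P(\mathbf 1^\top x(k)\ne c).$$

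A variance bound must involve nearby problems, since an algorithm could simply guess $x^*$. Let $\mathbb P_b$ be the law of the run when $F(x)$ is replaced by $F(x)+b^\top x$. Under Assumptions 2 and 3, the implicit function theorem applied to the optimality conditions shows that, for small $b$, the new problem has a unique solution

$$x^*(b)=x^*-Gb+o(\|b\|).\tag{19}$$

**Theorem 10.** Let Assumptions 1 and 2 hold, with $N(0,\sigma^2)$ link noises and $\theta=A^2/(2\sigma^2)$. Fix a nonempty proper subset $S\subset V$ and any algorithm.

**(a)** Consider two problems that differ only in the costs outside $S$ and have different values of $\mathbf 1_S^\top x^*$. The algorithm cannot converge in probability to the optimum, with infeasibility exponent above $\kappa(S)\theta$, on both. In particular, it cannot converge to the optimum and be almost surely feasible on both.

**(b)** Let Assumption 3 hold, and let the computation noises be Gaussian with positive variances. Suppose that the infeasibility exponent under $\mathbb P_0$ is at least $E$, where $0\le E<\kappa(S)\theta$. Then, for every $r>0$,

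$$\inf_{h\in\mathbb R^n}\liminf_{k\to\infty}\mathbb P_{h/\sqrt k}\Big(\sqrt k\,\big|\mathbf 1_S^\top\big(x(k)-x^*(h/\sqrt k)\big)\big|\le r\Big)\le\mathbb P(|Z_S|\le r),$$

where $Z_S$ is a centered Gaussian variable with variance

$$\frac{\mathbf 1_S^\top\Sigma\mathbf 1_S}{1-E/(\kappa(S)\theta)}.$$

*Proof.* For (a), suppose otherwise and apply Lemma 7 with $t=0$. In both problems, $\mathbf 1_S^\top x(k)$ equals the same function $\xi_k$ of the seed with probability tending to one. Then $\xi_k$ converges in probability to two different numbers, which is impossible.

For (b), first suppose $E>0$. Choose $\eta'$ with $1-E/(\kappa(S)\theta)<\eta'<1$, and let $t=\lfloor\eta'k\rfloor$. Lemma 7 gives $\mathcal F_t$-measurable variables $\xi_k$ such that

$$\mathbb P_0(\mathbf 1_S^\top x(k)\ne\xi_k)\to0.$$

If $E=0$, the same statement holds trivially with $\eta'=1$ and $t=k$.

Let $\tilde v(s)$ be the vector of gradients observed at iteration $s$, minus the values of the original $f_i'$ at the evaluation points. It is $\mathcal F_s$-measurable. Under $\mathbb P_b$, these vectors are i.i.d. $N(b,D)$. The run is a function of them, the seed and the link noises, and this function does not depend on $b$. Thus, on $\mathcal F_t$,

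$$\frac{d\mathbb P_b}{d\mathbb P_0}=\exp\Big(b^\top D^{-1}\sum_{s\le t}\tilde v(s)-\frac t2\,b^\top D^{-1}b\Big).\tag{20}$$

Using (20) at time $k$, the Cauchy–Schwarz inequality gives, for every $\mathcal A\in\mathcal F_k$,

$$\mathbb P_{h/\sqrt k}(\mathcal A)\le e^{h^\top D^{-1}h/2}\,\mathbb P_0(\mathcal A)^{1/2}.\tag{21}$$

So we may replace $\mathbf 1_S^\top x(k)$ by $\xi_k$ under every $\mathbb P_{h/\sqrt k}$ as well.

Let $\tau^2=\mathbf 1_S^\top\Sigma\mathbf 1_S$, which is positive, and restrict attention to $h=uDG\mathbf 1_S$ with $u\in\mathbb R$. Then $h^\top D^{-1}h=u^2\tau^2$ and $\mathbf 1_S^\top Gh=u\tau^2$. By (19), for each $u$ and $\epsilon>0$, the lower limit in (b) is at most $\liminf_kp_k(u)$, where

$$p_k(u)=\mathbb P_{h/\sqrt k}\Big(\big|\sqrt k(\xi_k-\mathbf 1_S^\top x^*)+u\tau^2\big|\le r+\epsilon\Big).$$

Give $u$ the prior $N(0,R)$. By (20), the posterior law of $u\tau^2$ given $\mathcal F_t$ is Gaussian with variance

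$$V_k=\frac{\tau^4}{R^{-1}+\tau^2t/k}.$$

Among intervals of a given length, a Gaussian law gives the most mass to the one centered at its mean. The prior average of $p_k$ is therefore at most $\mathbb P(|N(0,V_k)|\le r+\epsilon)$. Apply Fatou's lemma, and then let $R\to\infty$ and $\epsilon\to0$. This gives the bound with variance $\tau^2/\eta'$. If $E>0$, finish by letting $\eta'$ decrease to $1-E/(\kappa(S)\theta)$. $\square$

For $E=0$, the proof of (b) does not use the restrictions on communication. It applies equally to a central solver that evaluates each gradient once per iteration. Accordingly, we call an algorithm *efficient* if, for every $h$, the law of $\sqrt k\,(x(k)-x^*(h/\sqrt k))$ under $\mathbb P_{h/\sqrt k}$ converges to $N(0,\Sigma)$.

**Corollary 11.** Let Assumptions 1–3 hold, with $N(0,\sigma^2)$ link noises and nondegenerate Gaussian computation noises. Let $\delta$ be a risk profile with $k^{-1}\log(1/\delta(k))\to E$.

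**(a)** An efficient algorithm satisfying (17) exists if and only if $E=0$.

**(b)** Suppose the network is undirected with edge connectivity $\lambda$, the set $S$ defines a minimum cut, and $E<\lambda\theta/2$. Among algorithms satisfying (17), the best limiting variance of $\mathbf 1_S^\top x(k)$, in the sense of Theorem 10(b), lies between

$$\frac{\mathbf 1_S^\top\Sigma\mathbf 1_S}{1-E/(2\lambda\theta)}\qquad\text{and}\qquad\frac{\mathbf 1_S^\top\Sigma\mathbf 1_S}{1-2E/(\lambda\theta)}.$$

*Proof.* For our algorithm, (21) shows that (18) remains valid under $\mathbb P_{h/\sqrt k}$, with $\tilde v$ in place of $v$ and a remainder that is $o(k^{-1/2})$ in probability. The vectors $\tilde v$ have mean $h/\sqrt k$. By (19), the law of $\sqrt k\,(x(k)-x^*(h/\sqrt k))$ converges to $N(0,\Sigma/\eta)$ for every $h$. This proves the existence claim in (a) and the upper bound in (b).

If $E>0$, Theorem 10(b), applied with a small enough positive exponent, rules out efficiency. The lower bound in (b) is Theorem 10(b) with $\kappa(S)=2\lambda$. $\square$

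## 5. EXAMPLE AND DISCUSSION

### 5.1 Example

The six-agent network simulated in (Cheng and Langbort, 2011) is the complete bipartite graph $K_{3,3}$, with Gaussian noise of variance $3$. Take $A=1$, so that $\theta=1/6$. Neighbors are joined by a direct link and two paths of length three, all edge-disjoint. Hence $\lambda=3$ and $d=4$.

Theorem 9 attains every exponent below $1/4$, and Theorem 10(a) excludes exponents above $1$. The profile $\delta(k)=10^{-6}e^{-\sqrt k}$ leaves the limiting covariance equal to $\Sigma$. With $\delta(k)=10^{-6}e^{-k/8}$, the best limiting variance of each agent's allocation is between $8/7$ and $2$ times its centralized value.

### 5.2 Discussion and Future Work

Decoding in Lemma 5 is by exhaustive search. For moderate profiles, repetition suffices. Write each message as $B'_a=O(a^2)$ bits, map invalid fields to admissible values, and repeat each bit $\lfloor a^3/B'_a\rfloor$ times. Decoding is then bitwise, and the proof of Lemma 5 allows

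$$\gamma_a=\big(1+e^{-\theta\lfloor a^3/B'_a\rfloor}\big)^{B'_a}-1.$$

For some $c_1>0$ and all large $a$, this gives $\beta_a\le e^{-c_1a}$. Thus $\sum_j\pi(j-d,j)<\infty$, and $m_j/j\to1$ whenever $\log(1/\delta(k))=o(\sqrt k)$. For these profiles, which include the constant ones, Theorem 9 holds with $\eta=1$ and polynomial computation. The memory required still grows with time.

If gradients can be evaluated only at the current allocation, the agents can allocate $y(j)$ itself. Before some epoch $j_0$, let them hold $x^0$ and report zero. By Lemma 6, the probability of any violation is at most $\sum_{j\ge j_0}\pi(j-d,j)$, which is arbitrarily small for large $j_0$. Lemma 8 gives almost sure convergence and, under Assumption 3, an error of $O_P(k^{-3/8})$. We do not prove efficiency in this setting.

The threshold $E=0$ in Corollary 11 is exact, but the factor of four for positive exponents remains open. Our feasibility bound holds at every finite time, whereas our accuracy statements are asymptotic. Finite-time error bounds and time-varying networks are natural next steps.

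## 6. CONCLUSION

For smooth convex costs with a unique optimum, a coded and averaged form of the Xiao–Boyd method converges almost surely under independent finite-variance communication and computation noise. All its iterates satisfy the resource constraint exactly, with any prescribed probability below one. With Gaussian noise, bounded symbols and locally regular costs, this guarantee is free of asymptotic statistical cost exactly when the required risk decays subexponentially.
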